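# Testing $k$-submodularity with many parts

Claude

*Autonomous unpublished manuscript*

## Abstract

Haris and Palit showed that, for a fixed number $k$ of parts, $k$-submodularity is testable in $\ell_p$ distance with a number of queries independent of the dimension $n$. We ask what happens when $k$ grows.

Junta approximation fails in this regime, but testability survives. We give a non-adaptive, one-sided tester whose query complexity depends on neither $n$ nor $k$. It also works in Hamming distance for bounded-range functions, with no monotonicity assumption. We then show that any $\ell_p$ bound independent of $k$ must be doubly exponential in a power of $1/\varepsilon$, whereas a single exponential suffices for fixed $k$.

Finally, we prove that as $k\to\infty$, every $[0,1]$-valued $k$-submodular function is $o(1)$-close to a monotone one, uniformly in $n$. The distance can be as large as $(\log\log k)^{-O(1)}$, and the statement that it tends to zero implies Szemerédi's theorem.

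## 1 Introduction

A $k$-submodular function values the ways of distributing $n$ items among $k$ parts, where an item may also stay unassigned. Writing assignments as points of $\{0,1,\dots,k\}^n$, the requirement is
$$f(x)+f(y)\ge f(x\sqcap y)+f(x\sqcup y).$$
By a theorem of Ward and Živný [WŽ16], this amounts to diminishing marginal gains together with pairwise monotonicity.

Haris and Palit [HP26] began the study of testing this property. They fix $k$, approximate every bounded $k$-submodular function by a junta, and derive an $\ell_p$ tester by implicit learning. The parameter $k$ appears neither in their junta size, $O(\varepsilon^{-2}\log(1/\varepsilon))$, nor in their $\ell_2$ query bound, $2^{\tilde O(1/\varepsilon^2)}$. The parts model advertisers or sensor types, and there may be many of them. It is therefore natural to ask whether the number of parts matters.

For juntas it does. Take $n=k$ and
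$$f(x)=\mathbf 1[x_e=1\text{ for some }e].$$
This function is monotone and $k$-submodular. If any $o(k)$ coordinates are fixed at random, then with probability $1-o(1)$ the function still vanishes on a $1/e+o(1)$ fraction of the completions. So it is $\Omega(1)$-far from every $o(k)$-junta. A tester that works for all $k$ needs a different explanation, and we find one in hypergraph removal.

### 1.1 Our Results

Throughout, $k\ge2$. Distances are taken under the uniform distribution, to the $k$-submodular functions with the same range as the input.

**Testing without dependence on $k$.** Our first result removes both size parameters from the query complexity.

**Theorem 1.1.** *For every $\varepsilon>0$, $p\ge1$ and $r\in\mathbb N$ there is a $q$ such that, for all $n$ and $k$, $k$-submodularity has a non-adaptive, one-sided $\varepsilon$-tester with $q$ queries*

1. *in $\ell_p$ distance, for functions with range $[0,1]$;*
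2. *in Hamming distance, for functions with range $\{0,\dots,r\}$.*

The bounded-range tester of [HP26] is for monotone $k$-submodularity and makes $\mathrm{poly}(n,1/\varepsilon,(kr)^{O(rk^2\log(r/\varepsilon))})$ queries. Item 2 settles, for constant $r$ and $\varepsilon$, the non-monotone case left open there.

**The cost of many parts.** Let $Q_p(\varepsilon)$ be the supremum over $n$ and $k$ of the query complexity of the problem in Item 1, allowing adaptivity and two-sided error. Theorem 1.1 says that it is finite.

**Theorem 1.2.** *For every $p\ge1$ and all small enough $\varepsilon$,*
$$Q_p(\varepsilon)\ge 2^{2^{\Omega(\varepsilon^{-1/8})}}.$$
*In Hamming distance, already for $n=5$ and $r=36$, any query bound valid for all $k$ is at least $(1/\varepsilon)^{\Omega(\log(1/\varepsilon))}$.*

In particular, no algorithm achieves the singly exponential bound of [HP26] uniformly in $k$.

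**Pairwise monotonicity becomes monotonicity.** Pairwise monotonicity lets at most one of the $k$ choices for an item have a negative gain. One might therefore expect a $k$-submodular function to be $O(1/k)$-close to a monotone one. Let $\mathrm{gap}(k)$ be the supremum, over all $n$ and all $[0,1]$-valued $k$-submodular $f$, of the $\ell_1$ distance from $f$ to the monotone $[0,1]$-valued $k$-submodular functions.

**Theorem 1.3.** *As $k\to\infty$, we have $\mathrm{gap}(k)\to0$ and $\mathrm{gap}(k)=\Omega((\log\log k)^{-8})$.*

### 1.2 Prior Work

For $k=1$, Blais and Bommireddi [BB17] gave a constant-query $\ell_p$ tester using the junta theorem of Feldman and Vondrák [FV16]. The closest work to ours is [HP26], which extends this to fixed $k$. Our proofs do not rely on its results. For real-valued functions in Hamming distance, submodularity has query complexity $2^{\tilde\Theta(\sqrt n)}$ [SV14, PY26]. Both [HP26] and [PY26] ask for lower bounds when $k\ge2$. Ours concern bounded ranges.

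We borrow several tools.

- We use the Austin–Tao form [AT10] of the Rödl–Schacht theorem [RS09] on hereditary hypergraph properties.
- Random partitions of the coordinates come from junta testing [FKRSS04]. Our literal juntas are a special case of Hatami's pseudo-juntas [Hat12]. Bounding a marginal gain by gains at random subsets is an idea from [FV16].
- Obtaining testing lower bounds from blow-ups of Ruzsa–Szemerédi graphs follows Alon [Alo02] and Alon and Shapira [AS04].
- Our dense hypergraphs build on the missing-column protocol of Grolmusz [Gro94], which Ada, Chattopadhyay, Fawzi and Nguyen [ACFN15] applied to corner-free sets.

### 1.3 Technical Overview

**The tester.** We merge the coordinates into boundedly many random blocks, keep boundedly many random labels, and check the resulting small function. If $f$ usually passes, it is close to a function of $x\cap J$, where $J$ is a set of (coordinate, label) pairs. A random point contains $O(1)$ pairs of $J$, although $J$ itself may have order $k$ elements.

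**The repair.** For large $k$ we regard the values on small subsets of $J$ as a colored hypergraph. Almost all of its small induced subhypergraphs are consistent with a monotone submodular function. The Austin–Tao theorem then repairs the whole hypergraph.

**The lower bounds.** We encode a $t$-partite hypergraph as a function with diminishing marginal gains whose negative gains correspond to cliques. Pairwise monotonicity holds when each edge lies in at most one clique, which is the Ruzsa–Szemerédi condition. The encoding loses only a factor $\mathrm{poly}(t)$ in distance. We apply it to hypergraphs of constant density and size doubly exponential in $t$.

### 1.4 Discussion and Open Problems

Our upper bounds are not explicit, so for a fixed $k$ they do not improve the dependence on $\varepsilon$ in [HP26]. By Theorem 5.5, a rate for $Q_p(\varepsilon)$ or $\mathrm{gap}(k)$ gives a rate for the Ruzsa–Szemerédi problem in every uniformity. Finding the true rates is the main question we leave open.

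Our lower bounds use the nonnegativity of the approximating function. We have not determined whether they persist when it may take arbitrary real values.

### 1.5 Organization

Section 2 contains definitions. Section 3 presents the tester and the structure of functions that pass it. Section 4 proves the upper bounds, and Section 5 proves the lower bounds. Appendix A lists standard analytic facts.

## 2 Preliminaries

Let $\Omega=\{0,1,\dots,k\}$, where $0$ means unassigned. A point of $[k]^n$ is *full*. The point $x_A$ agrees with $x$ on $A$ and is zero elsewhere, while $x|_A$ denotes the restriction of $x$ to $A$. The point $x^{e\to a}$ is $x$ with coordinate $e$ set to $a$. A *literal* is a pair $(e,a)$, and we identify $x$ with the set of literals $(e,x_e)$. We write $u^+=\max(u,0)$ and $u^-=\max(-u,0)$.

**Definition ($k$-submodularity).** Let $a\sqcap b=a$ if $a=b$, and $0$ otherwise. Let $a\sqcup b=0$ if $a,b$ are distinct and nonzero, and $\max(a,b)$ otherwise. Apply both operations coordinatewise. Then $f$ is *$k$-submodular* if $f(x)+f(y)\ge f(x\sqcap y)+f(x\sqcup y)$ for all $x,y$.

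The *gain* of $a\in[k]$ at $(x,e)$ is $f(x^{e\to a})-f(x^{e\to0})$. A function is *monotone* if all its gains are nonnegative. For $R\subseteq[0,1]$, let $\mathcal K_R$ be the class of $R$-valued $k$-submodular functions, and let $\mathcal M_R$ be its monotone members.

**Theorem 2.1 ([WŽ16]).** *A function $f$ is $k$-submodular if and only if both of the following hold.*

- ***Diminishing marginal gains.*** *For every full $x$, the set function $A\mapsto f(x_A)$ is submodular.*
- ***Pairwise monotonicity.*** *At every $(x,e)$, the gains of any two distinct labels have nonnegative sum.*

Every submodular $G:2^U\to[0,1]$ satisfies
$$\sum_{e\in U}\big(G(U)-G(U\setminus\{e\})\big)^+\le1. \tag{1}$$
To see this, remove the elements with positive terms one at a time. Each removal lowers $G$ by at least the corresponding term.

A *colored hypergraph of order $d$* on $V$ gives every $S\subseteq V$ with $1\le|S|\le d$ a color from a fixed finite set. A property is *hereditary* if it is closed under isomorphism and under taking induced subhypergraphs.

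**Theorem 2.2 ([AT10, Theorem 1.5]).** *For every hereditary property $\mathcal P$ of colored hypergraphs of order $d$ and every $\gamma>0$, there are $N$ and $\eta>0$ such that the following holds. Suppose that $H$ has a finite vertex set $V$ with $|V|\ge\max(N,d)$, and that at least a $1-\eta$ fraction of the $N$-subsets of $V$ induce a member of $\mathcal P$. Then some $H'\in\mathcal P$ on $V$ induces the same hypergraph as $H$ on all but a $\gamma$ fraction of the $d$-subsets.*

## 3 Random minors and literal juntas

### 3.1 Algorithm

**Algorithm 1: the random $M$-minor test** (for $M\ge2$).

1. Independently for each $e\in[n]$, draw a uniform $\theta_e\in[0,1)$ and a uniform permutation $\sigma_e$ of $\Omega$ fixing $0$.
2. Cut $[0,1)$ at the multiples of $1/M$ and at $1/(k+1)$. This gives $M'\le M+1$ *cells*. Let $c(e)$ be the cell containing $\theta_e$.
3. Let $m=\min(k,M)$. For every $z\in\{0,\dots,m\}^{M'}$, query $g(z):=f(\Phi(z))$, where $\Phi(z)_e=\sigma_e(z_{c(e)})$.
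4. **Accept** if $g$ is $m$-submodular. Otherwise **reject**.

Let $\mathrm{rej}_M(f)$ be the rejection probability. The map $\Phi$ commutes with $\sqcap$ and $\sqcup$, so $k$-submodular functions are always accepted. For the same reason, the defining inequality survives fixing variables, identifying variables, and permuting or discarding nonzero labels. In particular, $\mathrm{rej}_L(f)\le\mathrm{rej}_M(f)$ whenever $L$ divides $M$.

### 3.2 Setup

**Definition (Passing sequence).** Fix $R\subseteq[0,1]$. A sequence $f_\nu:\{0,\dots,k_\nu\}^{n_\nu}\to R$ is *passing* if $\mathrm{rej}_M(f_\nu)\to0$ for every fixed $M$, and $k_\nu$ either is constant or tends to infinity.

Until Section 4.3 we fix a passing sequence and omit the index $\nu$. Terms $o(1)$ refer to $\nu\to\infty$ with all auxiliary parameters fixed.

**Lemma 3.1.** *Fix $L\ge2$. Let $\mathbf B=(B_1,\dots,B_L)$ be a uniformly random partition of $[n]$ into blocks, and let $x\in[k]^n$ be uniform and independent of $\mathbf B$. Obtain $x'$ by replacing each nonzero label of $x$ with a uniformly random different nonzero label.*

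1. *With probability $1-o(1)$, $f$ is $2$-submodular as a function of choosing $0$, $x$ or $x'$ on each block.*
2. *For $s\le L$, the difference $\Delta=f(x_{B_1\cup\dots\cup B_s})-f(x_{B_1\cup\dots\cup B_{s-1}})$ satisfies $\mathbb E\Delta^+,\ \mathbb E\Delta^-\le1/s+o(1)$.*

*If $k$ is constant, Items 1 and 2 also hold for $x$ uniform in $\Omega^n$. If $k\to\infty$, then in addition:*

3. *With probability $1-o(1)$, the set function $I\mapsto f(x_{\bigcup_{i\in I}B_i})$ is monotone and submodular. In this case we call $(x,\mathbf B)$ **good**.*
4. *If $\check x$ is obtained by zeroing each coordinate of $x$ independently with probability $1/(k+1)$, then $\mathbb E|f(x)-f(\check x)|=o(1)$.*

*Proof.* In the $L$-minor, take $B_i=\{e:(i-1)/L\le\theta_e<i/L\}$, $x_e=\sigma_e(1)$ and $x'_e=\sigma_e(2)$. This gives Item 1. For constant $k$ and $x\in\Omega^n$, start with $L(k+1)$ blocks, merge them in groups of $k+1$, and fix one block of each group to zero.

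In Item 2, the bound on $\Delta^+$ follows from (1) and the exchangeability of the blocks. Let $\Delta'$ be the same difference with $x'$ used on $B_s$. It has the same distribution as $\Delta$. On the event of Item 1, pairwise monotonicity gives $\Delta^-\le(\Delta')^+$.

Now let $k\to\infty$. We claim that the $L$-minor is monotone with probability $1-o(1)$. Fix a multiple $M$ of $L$. Define $\tilde g$ using the cells of the $L$-minor but the labels $0,\dots,M$. It is $M$-submodular with probability $1-o(1)$. At a fixed point and cell, each of the $M$ labels is equally likely to have negative gain, and at most one does when $\tilde g$ is $M$-submodular. So each gain is negative with probability at most $1/M+o(1)$. Since $M$ is arbitrary, a union bound over the gains of the $L$-minor proves the claim, and with it Item 3.

For Item 4, obtain $\check x$ and $y$ from $x$ by zeroing the coordinates with $\theta_e<1/(k+1)$ and $\theta_e<1/L$, respectively. All three are points of the $L$-minor. Hence $f(y)\le f(\check x)\le f(x)$ with probability $1-o(1)$. Item 2 gives $\mathbb E|f(x)-f(\check x)|\le1/L+o(1)$, and $L$ is arbitrary. ∎

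### 3.3 Approximation by a literal junta

Let $\Sigma=\Omega$ if $k$ is constant, and $\Sigma=[k]$ if $k\to\infty$. In this subsection, $x$ is uniform in $\Sigma^n$. Let $\mathrm{Av}_B$ average over the coordinates in $B$, and put $D_Bu=u-\mathrm{Av}_Bu$. We use the mixed norm
$$\|u\|_B=\mathbb E\Big[\big(\mathbb E[u^2\mid x|_B]\big)^{1/2}\Big].$$
Permuting the labels of one coordinate is an isometry of this norm. Every $\mathrm{Av}_A$ is an average of compositions of such maps, so it is a contraction. So is the noise operator $T_\rho$ (see Appendix A).

**Lemma 3.2.** *Fix an odd $L\ge3$, and let $B$ contain each coordinate independently with probability $1/L$. Then $\mathbb E_B\|D_Bf\|_B\le8/L+o(1)$.*

*Proof.* Use Lemma 3.1 with $B=B_L$, and let $\mathcal F$ be the event that Item 1 fails. Group the other blocks into two sets $A_1,A_2$ of $(L-1)/2$ blocks each. Put
$$\Delta=f(x)-f(x_{\bar B}),\qquad\Delta_i=f(x_{A_i\cup B})-f(x_{A_i}).$$
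Outside $\mathcal F$ we have $\Delta\le\Delta_1$ and $\Delta\le\Delta_2$. Therefore $(\Delta^+)^2\le\Delta_1^+\Delta_2^++\mathbf 1_{\mathcal F}$.

Let $\mathbb E'$ denote expectation conditioned on $\mathbf B$ and $x|_B$. Under this conditioning $\Delta_1$ and $\Delta_2$ are independent, so
$$\sqrt{\mathbb E'(\Delta^+)^2}\le\tfrac12\big(\mathbb E'\Delta_1^++\mathbb E'\Delta_2^+\big)+\sqrt{\mathbb E'\mathbf 1_{\mathcal F}}.$$
Averaging and applying Item 2 with $s=(L+1)/2$ gives $\mathbb E_B\|\Delta^+\|_B\le2/L+o(1)$.

Outside $\mathcal F$, $\Delta^-$ is at most the value of $\Delta^+$ with $x'$ in place of $x$ on $B$. Conditioning also on $x'|_B$ gives the same bound for $\Delta^-$. Finally, $f(x_{\bar B})$ does not depend on $x|_B$, so $D_Bf=\Delta-\mathrm{Av}_B\Delta$ and $\|D_Bf\|_B\le2\|\Delta\|_B$. ∎

The tester sees only blocks. The next lemma recovers structure at the level of single literals.

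**Lemma 3.3 (Literal junta).** *For every $\delta>0$ there is a $C$ such that, for all large $\nu$, there are $J\subseteq[n]\times\Sigma$ and $h:2^J\to[0,1]$ with*
$$|J|\le C|\Sigma|\qquad\text{and}\qquad\mathbb E|f(x)-h(x\cap J)|\le\delta.$$

*Proof.* Fix an odd $L_0\ge3$ with $8/L_0<\delta^2/4$. Put $\rho=1-1/L_0$ and $u=T_\rho f$. Let $B$ have density $1/L_0$. Since $|D_Bf|\le1$, Lemma 3.2 gives, for large $\nu$,
$$\|f-u\|_2^2\le\sum_S(1-\rho^{|S|})\|f_S\|_2^2=\mathbb E_B\|D_Bf\|_2^2\le\mathbb E_B\|D_Bf\|_B\le\delta^2/4.$$
Since $s\rho^s\le L_0$ for all $s\ge0$, we also have $\sum_S|S|^2\|u_S\|_2^2\le\Lambda:=L_0^2$.

Define
$$w(e,a)=\mathbb E[(D_{\{e\}}u)^2\mid x_e=a]=\sum_{S\ni e}\mathbb E[u_S^2\mid x_e=a].$$
Then $\sum_e\mathbb E\,w(e,x_e)\le\Lambda$. For $\tau>0$, let $J=\{(e,a):w(e,a)>\tau\}$, so that $|J|\le\Lambda|\Sigma|/\tau$. Let $h(S)=\mathbb E[u\mid x\cap J=S]$, with $h(S)=0$ if $S$ cannot occur. Given $x\cap J$, the coordinates that it does not fix are independent. The Efron–Stein inequality therefore gives
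$$\mathbb E\big(u(x)-h(x\cap J)\big)^2\le v:=\sum_e\mathbb E\big[w(e,x_e)\,\mathbf 1[(e,x_e)\notin J]\big].$$
It remains to show that $v\le\delta^2/4$ for a suitable $\tau=\tau(\delta)$.

Now let $B$ have density $\beta=1/L$, for a large odd $L$. Decompose
$$D_Bu=\sum_{e\in B}X_e+Y,\qquad X_e=\sum_{S\cap B=\{e\}}u_S,\qquad Y=\sum_{|S\cap B|\ge2}u_S.$$
We have $\mathbb E_B\|Y\|_B\le(\mathbb E_B\|Y\|_2^2)^{1/2}\le\beta L_0$. Since $D_Bu=T_\rho D_Bf$, Lemma 3.2 gives $\mathbb E_B\|D_Bu\|_B\le8\beta+o(1)$.

For fixed $B$, view $X_e$ as a random vector in $L^2(\Sigma^{\bar B})$ determined by $x_e$. These vectors are independent and have mean zero. Their squared norms are
$$\xi_e=\sum_{S\cap B=\{e\}}\mathbb E[u_S^2\mid x_e]\le w(e,x_e).$$
Let $W=\sum_{e\in B}\xi_e\,\mathbf 1[(e,x_e)\notin J]$. Taking expectations over $B$ and $x$, we have three bounds.

- By (A1), $\mathbb E\sqrt W\le4(8+L_0)\beta+o(1)$.
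- We have $\mathbb E\sum_{e\in B}(w(e,x_e)-\xi_e)\le\sum_S\|u_S\|_2^2\,\mathbb E[|S\cap B|(|S\cap B|-1)]\le\beta^2\Lambda$. Hence $\mathbb EW\ge\beta v-\beta^2\Lambda$.
- Replacing $\xi_e$ by $w(e,x_e)$ bounds $W$ by a sum of independent variables in $[0,\tau]$ of total mean $\beta v\le\beta\Lambda$. Hence $\mathbb EW^2\le\beta\Lambda(\tau+\beta\Lambda)$.

Hölder's inequality gives $\mathbb EW\le(\mathbb E\sqrt W)^{2/3}(\mathbb EW^2)^{1/3}$. Dividing by $\beta$, we get
$$v\le\beta\Lambda+\big(16(8+L_0)^2\Lambda(\tau+\beta\Lambda)\big)^{1/3}+o(1).$$
Choose $\tau$ and $\beta$ small enough in terms of $\delta$. ∎

## 4 Repairing functions that pass the test

### 4.1 Constant $k$

Here a literal junta is an ordinary junta, and a minor contains a repaired copy of it.

**Proposition 4.1.** *If $k$ is constant, then $\mathrm{dist}_1(f,\mathcal K_R)\to0$.*

*Proof.* Fix $\delta>0$. Lemma 3.3 gives a constant $t$, a set $T$ of at most $t$ coordinates, and $h:\Omega^T\to[0,1]$ with $\mathbb E|f(x)-h(x|_T)|\le\delta$. Fix a large multiple $M$ of $k+1$, and put $j_0=M/(k+1)$.

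Let $x^j$ equal $\sigma_e(1)$ where $\theta_e\ge j/M$, and $0$ elsewhere. Let $y^j$ be its restriction to $\bar T$. Suppose that $j$ and $j+1$ are both within $t$ of $j_0$. By Lemma 3.1(2),
$$\mathbb E|f(x^j)-f(x^{j+1})|\le4/M+o(1).$$
For each $a\in\Omega^T$, the event that both points equal $a$ on $T$ has probability at least $(2k+2)^{-t}$. It is independent of $(y^j,y^{j+1})$. We condition on it and sum over consecutive indices. For $M$ and then $\nu$ large enough, this gives
$$\mathbb E|f(a,y^j)-f(a,y^{j_0})|\le\delta\qquad\text{for all }a\text{ and all }|j-j_0|\le t. \tag{2}$$

Draw an $M$-minor $g$, conditioned on the coordinates of $T$ lying in distinct cells. This event has probability at least $1/2$, so $g$ is still $k$-submodular with probability $1-o(1)$. For $a\in\Omega^T$, define $z^a$ by $z^a_{c(e)}=\sigma_e^{-1}(a_e)$ for $e\in T$. On every other cell $b$, put $z^a_b=0$ if $b\le j_0$, and $z^a_b=1$ otherwise. Let $f'(a)=g(z^a)$. Then $f'$ is $R$-valued, and it is $k$-submodular whenever $g$ is.

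Given $(\theta_e,\sigma_e)_{e\in T}$, the vector $z^a$ is fixed and has $j$ zeros, for some $j$ with $|j-j_0|\le t$. The point $\Phi(z^a)$ is then distributed as $(a,y^j)$. Since $y^{j_0}$ is uniform, (2) gives $\mathbb E\|f'-h\|_1\le2\delta$. By Markov's inequality, some outcome has $f'$ $k$-submodular and $\|f'-h\|_1\le4\delta$. The function $x\mapsto f'(x|_T)$ is then $5\delta$-close to $f$. ∎

### 4.2 Growing $k$

**Proposition 4.2.** *If $k\to\infty$, then $\liminf\mathrm{dist}_1(f,\mathcal M_R)=0$.*

Fix $\delta\in(0,1)$, and take $C,J,h$ from Lemma 3.3. In expectations below, $x$ is a uniform full point.

**Heavy and light coordinates.** Let $\mu_e$ be the fraction of labels $a\in[k]$ with $(e,a)\in J$. Order the coordinates so that $\mu_1\ge\mu_2\ge\cdots$, and put $\mu_e=0$ for $e>n$. Then $\sum_e\mu_e\le C$. Pass to a subsequence on which every $\mu_e$ converges and $n$ is constant or tends to infinity.

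Choose a constant $t$ with $1\le t\le n$ and $\sum_{e>t}\lim\mu_e<\delta$. Let $t_\nu\to\infty$ slowly enough that $\sum_{t<e\le t_\nu}\mu_e\le\delta$. Define
$$V=([t]\times[k])\cup\{(e,a)\in J:e>t_\nu\}.$$
Call a coordinate, and its literals, *heavy* if $e\le t$ and *light* otherwise. From now on, $\mu_e$ refers to $V$. With $C'=C+t$, we have
$$k\le|V|\le C'k,\qquad\max_{e>t}\mu_e\le C/t_\nu=o(1),\qquad\mathbb E|f(x)-h(x\cap V\cap J)|\le2\delta.$$

**A fixed background.** Let $y$ be a uniform full point conditioned to contain no light literal of $V$. For $S\subseteq V$ with distinct coordinates, let $y[S]$ be $y$ overwritten by $S$. If $x$ and $y$ are independent, then $y[x\cap V]$ is uniform and meets $V$ in $x\cap V$. Therefore
$$\mathbb E|f(x)-f(y[x\cap V])|\le4\delta. \tag{3}$$

**The hypergraph.** Let $d=\lceil C'/\delta\rceil$. We define a colored hypergraph $H_y$ of order $d$ on $V$. A vertex $(e,a)$ has *type* $e$ if it is heavy, and type $0$ otherwise. A set $S$ has *value* $\chi(S)=\delta\lfloor f(y[S])/\delta\rfloor$ if its coordinates are distinct, and value $0$ otherwise. The colors record the types and the values.

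In any hypergraph with such colors, call a set *admissible* if it has at most one vertex of each type $1,\dots,t$. Call it *spanning* if it has exactly one of each. Let $\mathcal P$ be the property that some $R$-valued function $G$ on the admissible sets satisfies both of the following.

- On the subsets of each admissible set, $G$ is monotone and submodular.
- For every spanning $S$ with $|S|\le d$, we have $|G(S)-\chi(S)|\le\delta$.

This property is hereditary.

**Claim 4.3.** *Fix $N$. With probability $1-o(1)$ over $y$ and a uniform $N$-subset $W\subseteq V$, the hypergraph that $H_y$ induces on $W$ satisfies $\mathcal P$.*

*Proof.* Draw $v_1,\dots,v_N$ independently and uniformly from $V$. With probability $1-o(1)$ they are distinct and the light ones have distinct coordinates. So it suffices to treat $W=\{v_1,\dots,v_N\}$ on this event. Draw also an independent uniform partition $\mathbf B$ into $L$ blocks.

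For $I\subseteq[N]$, put $S_I=\{v_i:i\in I\}$. Let $\mathcal E_I$ be the event that the $v_i$ with $i\in I$ have distinct coordinates, which include all heavy coordinates. Fix a full point $x$. If $\mathcal E_I$ holds and $y[S_I]=x$, then $S_I=x\cap V$, and $y$ agrees with $x$ on the other $n-|I|$ coordinates. Hence
$$\Pr[\mathcal E_I\text{ and }y[S_I]=x]\le N!\,|V|^{-|I|}\,k^{-(n-|I|)}\prod_{e>t}(1-\mu_e)^{-1}\le N!\exp(2C)\,k^{-n}.$$
This is a constant multiple of the uniform distribution. By Lemma 3.1(3), with probability $1-o(1)$ the pair $(y[S_I],\mathbf B)$ is good for every $I$ such that $\mathcal E_I$ holds.

Let $T$ consist of the heavy coordinates and the coordinates of $W$. With probability at least $1-(t+N)^2/L$, its elements lie in distinct blocks. For admissible $S\subseteq W$, take $y[S]$ and zero every block that contains a coordinate of $T$ not used by $S$. Let $G(S)$ be the value of $f$ at the resulting point.

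If $W$ has no spanning subset, then any constant in $R$ witnesses $\mathcal P$. Otherwise every admissible set lies in a spanning set $S_I$. On the subsets of $S_I$, the function $G$ is the set function of the good pair $(y[S_I],\mathbf B)$ with some blocks fixed. So it is monotone and submodular there.

It remains to compare $G(S_I)$ with $f(y[S_I])$. We get the former from the latter by zeroing the blocks of the light $v_i$ with $i\notin I$. Given $\mathbf B$, the probability that $v_i$ is light and falls in block $b$ is at most $q_b=\sum_{e\in B_b,\,e>t}\mu_e$. The variable $q_b$ has mean at most $C/L$ and variance $o(1)$. So $\max_bq_b\le2C/L$ with probability $1-o(1)$.

Condition on $y$, $\mathbf B$ and $(v_i)_{i\in I}$ such that this bound holds, $\mathcal E_I$ holds, and the pair is good. Reveal the other $v_i$ one at a time. By (1), applied to the surviving blocks, each step lowers the value by at most $2C/L$ in expectation. No step raises it. So the total decrease exceeds $\delta$ with probability at most $2CN/(L\delta)$. Otherwise $G(S_I)$ and $\chi(S_I)$ both lie in $[f(y[S_I])-\delta,\,f(y[S_I])]$.

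A union bound over $I$ bounds the total failure probability by $O(1/L)+o(1)$. The implied constant does not depend on $L$, and $L$ is arbitrary. ∎

*Proof of Proposition 4.2.* Take $N$ and $\eta$ from Theorem 2.2 with $\gamma=\delta\exp(-C')$. By (3), Claim 4.3 and Markov's inequality, for large $\nu$ we can fix $y$ so that
$$\mathbb E_x|f(x)-f(y[x\cap V])|\le8\delta$$
and at least a $1-\eta$ fraction of the $N$-subsets induce a member of $\mathcal P$. Theorem 2.2 gives $H'\in\mathcal P$, with a witness $G'$.

Let $V'$ be the set of vertices that have the same type in $H'$ and $H_y$. Define
$$f'(x)=G'(x\cap V')\qquad\text{for all }x\in\Omega^n.$$
Every set $x\cap V'$ is admissible in $H'$. So $f'$ is monotone and has diminishing marginal gains, and hence $f'\in\mathcal M_R$.

Call a set *altered* if $H'$ and $H_y$ induce different hypergraphs on it. Supersets of altered sets are altered. Hence, for each $j\le d$, at most a $\gamma$ fraction of the $j$-sets are altered. For a uniform full $x$, the set $S=x\cap V$ is spanning, and
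$$\Pr[|S|>d]\le\frac{C'}d\le\delta,\qquad\Pr[|S|\le d\text{ and }S\text{ is altered}]\le\sum_j\gamma\binom{|V|}jk^{-j}\le\delta.$$
Outside these two events, $|f'(x)-f(y[S])|\le2\delta$. So $\mathbb E|f(x)-f'(x)|\le12\delta$.

Finally we pass to $\check x$, which is uniform in $\Omega^n$. Lemma 3.1(4) controls the change in $f$, and $\Pr[\check x\cap V\ne x\cap V]\le C'/(k+1)$ controls the change in $f'$. Thus $\|f-f'\|_1\le12\delta+o(1)$ along our subsequence, and $\delta$ was arbitrary. ∎

### 4.3 Proof of Theorem 1.1 and the upper bound in Theorem 1.3

Fix $R$ and $\varepsilon>0$. We claim that there are $M$ and $\eta>0$ such that $\mathrm{rej}_M(f)\ge\eta$ for all $n$, all $k$, and all $R$-valued $f$ with $\mathrm{dist}_1(f,\mathcal K_R)\ge\varepsilon$. Otherwise there are such functions $f_\nu$ with $\mathrm{rej}_{\nu!}(f_\nu)<1/\nu$. Some subsequence is passing, which contradicts Proposition 4.1 or 4.2.

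Running Algorithm 1 independently $\lceil2/\eta\rceil$ times gives a non-adaptive, one-sided $\ell_1$ tester with at most $\lceil2/\eta\rceil(M+1)^{M+1}$ queries. For Item 1, take $R=[0,1]$ and use $\|f-g\|_1\ge\|f-g\|_p^p$. For Item 2, rescale to $R=\{0,1/r,\dots,1\}$ and use $\|f-g\|_1\ge\Pr[f\ne g]/r$.

Every sequence of $[0,1]$-valued $k$-submodular functions with $k\to\infty$ is passing. So Proposition 4.2 also gives $\mathrm{gap}(k)\to0$. ∎

## 5 Lower bounds from Ruzsa–Szemerédi hypergraphs

### 5.1 Setup

Let $t\ge3$. For $w\in[N]^t$, let $w_{-i}$ be $w$ with coordinate $i$ deleted.

**Definition (Ruzsa–Szemerédi system).** Given $E_1,\dots,E_t\subseteq[N]^{t-1}$, a *clique* is a $w\in[N]^t$ with $w_{-i}\in E_i$ for all $i$. The sets form a *Ruzsa–Szemerédi system* if no two cliques differ in exactly one coordinate. The *density* of the system is its number of cliques divided by $N^{t-1}$, which is at most $1$. Let $\mathrm{rs}_t(N)$ be the largest possible density.

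The classical construction [Beh46, RS78] gives $\mathrm{rs}_3(N)\ge\exp(-O(\sqrt{\log N}))$. We also need a bound for growing $t$.

**Lemma 5.1.** *There is an absolute constant $c_0>0$ such that $\mathrm{rs}_t(N)\ge c_0$ whenever $t$ is large and $2^{t-9}\le\log_2N\le2^{t-7}$.*

*Proof.* Put $d=\lceil\log_2N\rceil$ and $m=2^{t-3}$, so that $16d\le m\le64d$. Choose distinct nonzero linear forms $\ell_1,\dots,\ell_m$ on $\mathbb F_2^d$ such that
$$\frac1m\sum_j(-1)^{\ell_j(v)}\le\frac12\qquad\text{for all }v\ne0.$$
Such forms exist: by Hoeffding's inequality, a random choice fails with probability at most $2^d\exp(-m/8)+m^22^{-d}<1$.

For $w\in(\mathbb F_2^d)^t$ and $i\in[t]$, define
$$a_i(w)=\frac{2^{t-i}}m\sum_j(-1)^{\ell_j(w_1+\dots+w_i)}\,\mathbf 1[\ell_j(w_{i+1})=\dots=\ell_j(w_t)=0].$$
Thus $a_t(w)=1$ if $\sum_iw_i=0$, and $a_t(w)\le1/2$ otherwise. For a bit $b$ we have $2\cdot\mathbf 1[b=0]-(-1)^b=1$. So for $i\ge2$,
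$$\phi_i:=a_{i-1}-a_i=\frac{2^{t-i}}m\sum_j(-1)^{\ell_j(w_1+\dots+w_{i-1})}\,\mathbf 1[\ell_j(w_{i+1})=\dots=\ell_j(w_t)=0].$$
This depends only on $w_{-i}$. Let $E_1$ consist of those $w_{-1}$ for which no $j$ has $\ell_j(w_2)=\dots=\ell_j(w_t)=0$. If $w_{-1}\in E_1$, then $a_1=0$, and hence $a_t=-\sum_{i\ge2}\phi_i$.

Draw $w$ uniformly subject to $\sum_iw_i=0$. Each $w_{-i}$ is uniform, so $\Pr[w_{-1}\notin E_1]\le m2^{1-t}=1/4$. The summands of $\phi_i$ have mean zero and are pairwise independent, so $\mathbb E\phi_i^2=2^{t-i}/m=2^{3-i}$. By Chebyshev's inequality,
$$\Pr\big[|\phi_i|>8\cdot2^{-i/4}\text{ for some }i\ge2\big]\le\frac18\sum_{i\ge2}2^{-i/2}<\frac14.$$

Fix an absolute constant $i_0$ with $\sum_{i>i_0}16\cdot2^{-i/4}\le1/8$. For $i>i_0$, let $I_i=[-8\cdot2^{-i/4},\,8\cdot2^{-i/4}]$. For $2\le i\le i_0$, split $[-8,8]$ into intervals of length $1/(8i_0)$. By pigeonhole we can choose one interval $I_i$ for each such $i$ so that the following event has probability at least an absolute constant $2c_0$: $w_{-1}\in E_1$, and $\phi_i\in I_i$ for all $i\ge2$.

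Put $E_i=\{w_{-i}:\phi_i\in I_i\}$ for $i\ge2$. The intervals have total length at most $1/4$, so $a_t$ varies by at most $1/4$ over all cliques. It equals $1$ on some clique, so every clique has sum zero. We therefore have a Ruzsa–Szemerédi system of density at least $2c_0$ on $\mathbb F_2^d$. Restricting each coordinate to an independent random $N$-subset multiplies the expected density by $N/2^d\ge1/2$. ∎

### 5.2 Construction

Fix a Ruzsa–Szemerédi system of density $\alpha>0$ on $[N]^t$. The ground set $U$ consists of *data* coordinates $1,\dots,t$ and *probe* coordinates $2',\dots,t'$. So $n=2t-1$.

For $k\ge4t$, put $b=\lceil k/(4t)\rceil$ and $K=k-2b\ge(1-1/t)k$. As $k$ varies, $K$ takes every integer value from $4t-2$ on. Each coordinate has $K$ *real* labels. On coordinate $1$, the other $2b$ labels are *stars*. On every other coordinate, $b$ labels are stars and $b$ are *null*. Each data coordinate $j$ has a map $c_j$ from its real labels to *classes* in $[N]$.

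Let $H_i=[t]\setminus\{i\}$. Put $T_1=U\setminus\{1\}$, and $T_i=H_i\cup\{i'\}$ for $i\ge2$. Define indicators as follows.

- For $i\ge2$, $\kappa_i(x)=1$ if $x$ is real on $T_i$ and its classes on $H_i$ form a member of $E_i$.
- $\kappa_1(x)=1$ if $x$ is real on $T_1$ and its classes on $H_1$ do **not** form a member of $E_1$.

Let $\lambda_1=2t-3$ and $\lambda_e=2t$ for $e\ne1$. Write $\lambda(A)=\sum_{e\in A}\lambda_e$. Our function is
$$f(x)=\lambda(\{e:x_e\text{ is real}\})+\mathbf 1[x\text{ has a star}]-\kappa_1(x)-2\sum_{i=2}^t\kappa_i(x)+\prod_{i=1}^t\kappa_i(x). \tag{4}$$

### 5.3 Analysis

**Lemma 5.2.** *The function $f$ has diminishing marginal gains and takes values in $\{0,\dots,4t^2\}$. If $c_1$ is injective, then $f$ is $k$-submodular. If the product of the images of the $c_j$ contains no clique, then $f$ is monotone and $k$-submodular.*

*Proof.* Fix a full $x$ and consider $A\mapsto f(x_A)$. The first term of (4) is modular and the second is submodular. Each $-\kappa_i(x_A)=-\kappa_i(x)\mathbf 1[A\supseteq T_i]$ is submodular.

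The product vanishes identically unless all $\kappa_i(x)=1$, and in that case it equals $\mathbf 1[A=U]$. It then adds $1$ to the second difference of each square with top vertex $U$, and affects no other square. Since $t\ge3$, any two coordinates lie in a common $T_i$. The corresponding $\kappa_i$ term subtracts at least $1$ from that second difference. So $f$ has diminishing marginal gains.

Stars and nulls have nonnegative gains. A real label at $e\ne1$ has gain at least $2t-1-2(t-1)=1$. A real label at coordinate $1$ that produces the point $x$ has gain
$$2t-3-2\sum_{i\ge2}\kappa_i(x)+\prod_i\kappa_i(x).$$
This is at least $1$ unless $\kappa_i(x)=1$ for all $i\ge2$. In that case $x$ is real everywhere, and the gain is $-1$ if its classes form a clique and $0$ otherwise. This proves the last assertion. Building any point by assigning coordinate $1$ first shows that $f\ge0$, and $f\le\lambda(U)+2\le4t^2$.

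Suppose that $c_1$ is injective and that a label has gain $-1$ at $(x,1)$. Every other real label gives a non-clique with the same $w_{-1}\in E_1$. So some $\kappa_i$ with $i\ge2$ vanishes, and that label has gain at least $1$. Every star has gain $1$, because all other coordinates are real. This proves pairwise monotonicity. ∎

The negative gains occur at a vanishing fraction of the points. The next lemma shows that they are nevertheless forced by the values at typical points.

**Lemma 5.3.** *Suppose that each $c_j$ sends exactly $s$ labels to every class. Let $g\ge0$ be $k$-submodular. If $g$ is monotone, or if $s\ge40t^3$, then $\|f-g\|_1=\Omega(\alpha/t^6)$.*

*Proof.* Draw a uniform clique $w$, and a uniform all-real point $x$ with classes $w$. The table defines full points $y$ and sets $P$. For each $e\in P$ it also defines a point $y^e$, which differs from $y$ only at $e$. All new labels are uniform within their kind and independent.

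| Row | $y$ is $x$ with | $P$ | label of $y^e$ at $e$ |
|---|---|---|---|
| (a) | a star at $1$ | $T_1$ | star |
| (b), for each $i\ge3$ | stars at $i$ and $i'$ | $P_i$ | star |
| (c), for each $i\ge2$ | a null at $i$ | all probes except $i'$ | null |

Here $P_3=H_2\cap H_3$, and $P_i=H_i$ for $i\ge4$. In rows (a) and (b), every point has a star and all the indicators $\kappa_j$ vanish. In row (c), no point has a star and only $\kappa_i$ equals $1$. So $f(y)-f(y^e)=\lambda_e$ in every row, and $f(y)=\lambda(U\setminus\{i\})-2$ in row (c).

The table has at most $2t^2$ points. Let $Z$ be the sum of $|f-g|$ over them.

*Upper bound on $\mathbb EZ$.* Each point replaces at most three coordinates of $x$, including some data coordinate $i$. The map $w\mapsto w_{-i}$ is injective on cliques. So $x$ with coordinate $i$ deleted takes each value with probability at most $\alpha^{-1}K^{-(n-1)}$. It follows that each point in the table takes each value with probability at most
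$$\alpha^{-1}(k/K)^n(k/b)^3k^{-n}=O(t^3/\alpha)\,(k+1)^{-n}.$$
Here we used $n<2t$, $K\ge(1-1/t)k$ and $k\ge4t$. Therefore $\mathbb EZ=O(t^5/\alpha)\,\|f-g\|_1$.

*Lower bound on $\mathbb EZ$.* Let $\mathcal E$ be the event that

- $g(y^e)\ge g(y^{e\to0})$ for every $y^e$ in the table;
- $g(y)\ge g(y^{i\to0})$ in row (c), for every $i$;
- $g(x)\ge g(x^{1\to0})$.

If $g$ is monotone, then $\mathcal E$ always holds. Otherwise $s\ge40t^3$ and $b\ge s/(4t)\ge10t^2$. Each of these at most $3t^2$ inequalities concerns a label that is uniform among at least $10t^2$ labels, given $w$ and the rest of the point. At most one label has negative gain, so $\Pr[\mathcal E]\ge1/2$.

On $\mathcal E$, for every row and every $A$ disjoint from $P$, diminishing marginal gains give
$$g(y_{A\cup P})-g(y_A)\ge\sum_{e\in P}\big(g(y)-g(y^{e\to0})\big)\ge\sum_{e\in P}\big(g(y)-g(y^e)\big).$$
Use $A=\emptyset$ and $g\ge0$ in rows (a) and (b). Use $A=T_i$ in row (c), where $y_{A\cup P}=y^{i\to0}$. Then replace $g$ by $f$ at the points of the table. Each point is used with a coefficient of size at most $2t$. So, up to errors totalling at most $2tZ$,
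$$g(x_{T_1})\ge\lambda(T_1),\qquad g(x_{P_i})\ge\lambda(P_i)\quad(i\ge3),\qquad g(x_{T_i})\le\lambda(T_i)-2\quad(i\ge2).$$

Submodularity also gives
$$g(x)\le g(x_{[t]})+\sum_{i\ge2}\big(g(x_{T_i})-g(x_{H_i})\big),\qquad g(x_{[t]})\le g(x_{H_2})+g(x_{H_3})-g(x_{P_3}).$$
Both are equalities for the modular function $\lambda$. Together with $g(x_{T_1})\le g(x)$, they give
$$0\le\sum_{i\ge2}g(x_{T_i})-\sum_{i\ge3}g(x_{P_i})-g(x_{T_1})\le\lambda(U)-2(t-1)-\lambda(T_1)+2tZ=2tZ-1.$$
Hence $\mathbb EZ\ge1/(4t)$. Comparing the two bounds proves the lemma. ∎

For the query lower bound, choose $k$ so that $K=40t^3N$. We use two distributions on the maps $c_j$, each independent across $j$.

- **NO.** The map $c_j$ is uniform among the maps that send exactly $40t^3$ labels to every class.
- **YES.** Draw a pool of $L=\lfloor(N/100)^{1/t}\rfloor$ independent uniform classes. Send each real label to an independent uniform entry of the pool.

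**Lemma 5.4.** *Let $N\ge100$. A YES function is $k$-submodular with probability at least $0.99$. For any adaptive algorithm with $q$ queries, the acceptance probabilities under YES and NO differ by at most $2tq^2/L$.*

*Proof.* The product of the pools contains a clique with probability at most $L^t/N\le0.01$. So the first assertion follows from Lemma 5.2.

A query to $f$ can be answered with at most one evaluation of each $c_j$. We reveal these values to the algorithm, and compare both distributions with the one in which all values $c_j(a)$ are independent and uniform.

Under YES, the revealed values can be coupled with independent uniform values until a pool entry is drawn twice. This happens with probability at most $tq^2/L$. Under NO and under the independent distribution, after $i$ distinct classes have appeared on a coordinate, a new label repeats one with probability at most $i/N$. Otherwise its class is uniform among the unseen ones. So these two distributions can be coupled except with probability $tq^2/N\le tq^2/L$. ∎

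**Theorem 5.5.** *There is an absolute constant $c>0$ such that the following hold for every $t\ge3$.*

1. *For $k\ge4t$, we have $\mathrm{gap}(k)\ge c\,t^{-8}\,\mathrm{rs}_t\big(k-2\lceil k/(4t)\rceil\big)$.*
2. *Let $N\ge100$ and $\varepsilon\le c\,t^{-8}\,\mathrm{rs}_t(N)$. For $n=2t-1$ and some $k=O(t^3N)$, every $\varepsilon$-tester for $k$-submodularity makes $\Omega(N^{1/(2t)}/\sqrt t)$ queries. This holds in $\ell_p$ distance with range $[0,1]$, and in Hamming distance with range $\{0,\dots,4t^2\}$.*

*Proof.* For Item 1, take $N=K$ and let the $c_j$ be bijections. By Lemma 5.2, $f/(4t^2)$ is $[0,1]$-valued and $k$-submodular. By Lemma 5.3, its distance from $\mathcal M_{[0,1]}$ is $\Omega(\alpha/t^8)$.

For Item 2, Lemma 5.3 shows that every NO function, divided by $4t^2$, has $\ell_1$ distance $\Omega(\alpha/t^8)$ from $\mathcal K_{[0,1]}$. Its $\ell_p$ and Hamming distances are at least as large. A tester therefore accepts NO with probability at most $1/3$, and accepts YES with probability at least $0.66$. Lemma 5.4 gives $q=\Omega(\sqrt{L/t})$. ∎

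### 5.4 Proof of Theorem 1.2 and the lower bound in Theorem 1.3

For small $\varepsilon$, take $t=\lfloor(cc_0/\varepsilon)^{1/8}\rfloor$ and $N=2^{2^{t-7}}$. Lemma 5.1 and Theorem 5.5(2) give
$$Q_p(\varepsilon)=\Omega\big(2^{2^{t-8}/t}/\sqrt t\big)=2^{2^{\Omega(\varepsilon^{-1/8})}}.$$

For Hamming distance, take $t=3$, so that $n=5$ and $r=36$. The bound on $\mathrm{rs}_3$ allows $\log N=\Omega(\log^2(1/\varepsilon))$, and a tester needs $\Omega(N^{1/6})$ queries.

For large $k$, choose $t$ with $2^{t-8}<\log_2k\le2^{t-7}$. Since $k/2\le K\le k$, Lemma 5.1 applies with $N=K$. Theorem 5.5(1) gives $\mathrm{gap}(k)\ge cc_0t^{-8}=\Omega((\log\log k)^{-8})$. ∎

**Remark (Szemerédi's theorem).** Let $N>t$ be prime, and let $A\subseteq\mathbb Z_N$ contain no nontrivial $t$-term progression. As in Frankl and Rödl [FR02], put $E_i=\{w_{-i}:\sum_j(j-i)w_j\in A\}$. These $t$ sums form a progression with difference $-\sum_jw_j$. So the cliques are exactly the $w$ with $\sum_jw_j=0$ and $\sum_jjw_j\in A$. This is a Ruzsa–Szemerédi system of density $|A|/N$. By Theorem 5.5(1), the statement $\mathrm{gap}(k)\to0$ implies $|A|=o(N)$. This is not an independent proof of Szemerédi's theorem, since we used Theorem 2.2. It shows that a tool of comparable strength was needed.

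## A Analysis on product spaces

The following standard facts are used in Section 3.3. See [O'D14, Chapter 8] for background. None of them depends on the alphabet size.

**Orthogonal decomposition.** Every $u:\Sigma^n\to\mathbb R$ is an orthogonal sum $\sum_{S\subseteq[n]}u_S$, where $u_S$ depends only on $x|_S$ and has mean zero in each coordinate of $S$. We have $D_Bu=\sum_{S\cap B\ne\emptyset}u_S$. If $S\ne S'$ both contain $e$, then $u_S$ and $u_{S'}$ remain orthogonal after conditioning on $x_e$.

**Noise operator.** The function $T_\rho u=\sum_S\rho^{|S|}u_S$ is the expectation of $\mathrm{Av}_Au$, where $A$ contains each coordinate independently with probability $1-\rho$.

**Efron–Stein inequality.** If the coordinates are independent and $u^{(e)}$ is any function that does not depend on coordinate $e$, then $\mathrm{Var}(u)\le\sum_e\mathbb E(u-u^{(e)})^2$.

**Square functions.** Independent mean-zero random vectors $X_e$ in a Hilbert space satisfy
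$$\mathbb E\Big(\sum_e\|X_e\|^2\Big)^{1/2}\le4\,\mathbb E\Big\|\sum_eX_e\Big\|. \tag{A1}$$
Indeed, let $s_e$ be independent uniform signs. The Khinchin–Kahane inequality [LO94] bounds the left side by $\sqrt2\,\mathbb E\|\sum_es_eX_e\|$. Symmetrization gives $\mathbb E\|\sum_es_eX_e\|\le2\,\mathbb E\|\sum_eX_e\|$.
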